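# A Short Convergence Proof for a Class of Variable Metric Decomposition Methods

Claude

*Autonomous unpublished manuscript*

We give a short proof of the convergence theorem of Lotito, Parente and Solodov [8, Theorem 2.2] for their inexact variable metric decomposition method for monotone inclusions in finite dimensions. As in [8], we assume that a solution exists, that the single-valued parts are Lipschitz-continuous, that the enlargements of the two blocks are compatible, and that the parameters and metrics are suitably controlled. Convergence follows from one descent inequality for the residual of a fixed resolvent. So does the linear rate, when the inverse of the operator is Lipschitzian at zero. The proof quotes only Minty's theorem and the contraction principle. It also shows that the linear rate needs neither a special tuning of the parameters nor the two-sided condition on the metrics used in [8].

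*Keywords:* Maximal monotone operator, decomposition, variable metric, enlargement, resolvent, linear convergence

## 1. Introduction

Let $T$ be a maximal monotone operator on a Euclidean space. This paper concerns the inclusion

$$0\in T(z), \tag{1}$$

whose solution set we denote by $S$.

The proximal point method [14] solves (1) through a sequence of regularized subproblems. In the hybrid methods of Solodov and Svaiter [19, 21], each subproblem is solved up to a relative error, and a projection onto a halfspace follows. The operator may also be replaced by its enlargement [2],

$$T^\varepsilon(z)=\{v \mid \langle v'-v,\,z'-z\rangle\ge-\varepsilon \ \text{ whenever } v'\in T(z')\},\qquad \varepsilon\ge 0.$$

By maximality, $T^0=T$.

Parente, Lotito and Solodov [11] added a variable metric. Given $z^k$, a symmetric positive definite matrix $M_k$, $c_k>0$ and $\sigma_k\in[0,1)$, their method finds

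$$\hat v^k\in T^{\varepsilon_k}(\hat z^k) \tag{2}$$

such that, with $p^k:=z^k-\hat z^k$,

$$\|c_kM_k\hat v^k-p^k\|^2_{M_k^{-1}}+2c_k\varepsilon_k\le\sigma_k^2\left(c_k^2\|\hat v^k\|^2_{M_k}+\|p^k\|^2_{M_k^{-1}}\right). \tag{3}$$

It stops if $p^k=0$. Otherwise it sets

$$z^{k+1}=z^k-\tau_ka_kM_k\hat v^k,\qquad a_k=\frac{\ell_k}{\|\hat v^k\|^2_{M_k}},\qquad \ell_k:=\langle \hat v^k,p^k\rangle-\varepsilon_k, \tag{4}$$

where $|\tau_k-1|<\theta$ for a fixed $\theta\in(0,1)$.

Decomposition becomes possible when $z=(x,y)$ and

$$T(x,y)=F(x,y)\times[G(x,y)+H(y)], \tag{5}$$

with $G$ single-valued. Extending [4, 23, 18], Lotito, Parente and Solodov [8] produce (2)–(3) by a forward-backward step in $y$ and a proximal step in $x$. Their main theorem says that this method is well-defined and convergent. It also gives linear rates for suitable parameters if $T^{-1}$ is Lipschitzian at zero, that is, if there are $L_1,L_2>0$ with

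$$T^{-1}(v)\subset S+L_1\|v\|\mathcal B\qquad\text{whenever }\|v\|\le L_2, \tag{6}$$

where $\mathcal B$ is the closed unit ball.

The proof in [8], adapted from [11], treats convergence and rate separately. For convergence, it bounds $a_k$ from below, shows that $\hat v^k$, $p^k$ and $\varepsilon_k$ vanish, and passes to the limit in (2). For the rate, it introduces at each iteration an exact proximal subproblem with parameter $\tau_ka_k$ and metric $M_k$. It compares the solution with $\hat z^k$ and $z^{k+1}$ through [11, Lemma 4.3], and then gives a separate argument for each of the two rate statements.

Shen et al. [16] analyze a related variable metric method. They too use an exact subproblem that changes with $k$, and they solve a quadratic inequality to estimate the distance to its solution. A recent nonsymmetric extension of [11], as summarized in [3], still obtains the rate by restricting the parameters or by a two-sided condition on the metrics. The analyses in [6, 9] keep the projection metric fixed and do not allow general enlargements, while [15] uses summable errors.

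Our proof measures all progress by one function that does not depend on $k$, the residual $R=I-(I+T)^{-1}$. The main observation takes one line to verify: if (2) holds and $\ell_k\ge0$, then

$$\|R(z^k)\|\le\|\hat v^k+p^k\|. \tag{7}$$

None of $\varepsilon_k$, $c_k$, $M_k$ appears in (7). Since (3) bounds the right-hand side by a multiple of the step length, each iteration lowers the squared distance to every solution by a multiple of $\|R(z^k)\|^2$. Continuity of $R$ then gives convergence, and (6) gives the rate. No lower bound on $a_k$, limit in the enlargement, or iteration-dependent auxiliary subproblem is needed. In addition, a contraction argument replaces the sum theorem of [13] and [23, Lemma 2.1], on which [8] relies for maximal monotonicity.

Several ingredients are borrowed. Combining descent by a squared residual with an error bound is the approach of Tseng [22] and Solodov [17] for variational inequalities, and [17] includes hybrid proximal methods. Testing an enlargement against an exact proximal pair is also familiar [20, 16]. What we add is the parameter-free form (7) and its use for the whole theorem. The halfspace computation comes from [19, 21], and the estimate showing that (3) can be met comes from [8]. Convergence of the metrics under a one-sided condition is in [5]. Bounding the distance to the limit by the distance to $S$ is standard for Fejér monotone sequences [1, Chapter 5].

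We end this section with notation and the one result on monotone operators that we quote. For symmetric matrices, $A\preceq A'$ means that $A'-A$ is positive semidefinite. For a symmetric positive definite $M$, we denote its extreme eigenvalues by $\lambda_{\min}(M)$ and $\lambda_{\max}(M)$, and we set

$$\|z\|_M=\sqrt{\langle z,Mz\rangle},\qquad \operatorname{dist}_M(z,C)=\inf_{z'\in C}\|z-z'\|_M.$$

Minty's theorem [10] says that a monotone operator $B$ is maximal if and only if $I+B$ is onto. In that case $J_B=(I+B)^{-1}$ and $R_B=I-J_B$ are single-valued, everywhere defined and nonexpansive, and $R_B(z)\in B(J_B(z))$. Applied in the inner product $\langle\cdot,M^{-1}\cdot\rangle$, the theorem also shows that $I+cMB$ is onto for every maximal monotone $B$ and every $c>0$. Note that $R=R_T$.

## 2. The Decomposition Method and its Convergence

Let $T$ be given by (5), where $F:\mathbb R^n\times\mathbb R^m\rightrightarrows\mathbb R^n$, $G:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ and $H:\mathbb R^m\rightrightarrows\mathbb R^m$. We assume the following.

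**A1** $G$ is Lipschitz-continuous with constant $L>0$.

**A2** $H$ is maximal monotone.

**A3** $\Phi=F\times G$ is maximal monotone.

In [8], Lipschitz continuity of $G$, and of the functions $G_1^k$ below uniformly in $k$, is a hypothesis of the theorem. We impose it from the start, with a common constant. The domain condition A4 of [8] will not be needed.

**Algorithm 2.1** ([8])**.** Fix $z^0=(x^0,y^0)$ and $\theta\in(0,1)$. At iteration $k$, choose $c_k>0$, $\sigma_k\in(0,1)$, symmetric positive definite matrices $P_k$ and $Q_k$ of orders $n$ and $m$, and a monotone $L$-Lipschitz function $G_1^k:\mathbb R^m\to\mathbb R^m$.

**Inexact Forward-Backward Splitting Step:** Find $\hat y^k$, $\hat h^k$ and $\varepsilon_k^y\ge0$ with

$$\hat h^k\in(H^{\varepsilon_k^y}+G_1^k)(\hat y^k),\qquad e^k=c_kQ_k\left[\hat h^k+G(z^k)-G_1^k(y^k)\right]+\hat y^k-y^k. \tag{8}$$

**Inexact Proximal Step:** Find $\hat x^k$, $\hat u^k$ and $\varepsilon_k^x\ge0$ with

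$$\hat u^k\in F^{\varepsilon_k^x}(\hat x^k,\hat y^k),\qquad r^k=c_kP_k\hat u^k+\hat x^k-x^k, \tag{9}$$

the enlargement being that of $F(\cdot,\hat y^k)$, such that (3) holds for

$$\begin{gathered}\hat z^k=(\hat x^k,\hat y^k),\qquad \hat v^k=\left(\hat u^k,\ G(\hat z^k)+\hat h^k-G_1^k(\hat y^k)\right),\\ \varepsilon_k=\varepsilon_k^x+\varepsilon_k^y,\qquad M_k=\operatorname{diag}(P_k,Q_k).\end{gathered} \tag{10}$$

If (3) cannot be met, repeat both steps with a smaller $c_k$, a smaller $\|Q_k\|$, or more accuracy in (8).

**Iterates Update:** Stop if $\hat z^k=z^k$. Otherwise define $z^{k+1}=(x^{k+1},y^{k+1})$ by (4).

We call (8) *exact* if $e^k=0$ and $\varepsilon_k^y=0$, and (9) *exact* if $r^k=0$ and $\varepsilon_k^x=0$. By Minty's theorem and the next lemma, both steps have exact solutions. The lemma covers every $y$, which matters because an inexact $\hat y^k$ may lie outside $\operatorname{dom}H$.

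**Lemma 2.2.** *Under* A1–A3*, the operators $T$, $H+G_1^k$, and $F(\cdot,y)$ for every $y\in\mathbb R^m$, are maximal monotone.*

**Proof.** All of them are monotone, so it suffices to check Minty's condition after multiplying them by some $t\in(0,1/L)$. Fix $(\xi,\zeta)\in\mathbb R^n\times\mathbb R^m$. The map

$$z\mapsto J_{t\Phi}\big(\xi,\ \zeta-R_{tH}(\zeta-tG(z))\big)$$

is a contraction. Let $z=(x,y)$ be its fixed point, and put $h=R_{tH}(\zeta-tG(z))$. Then

$$\xi\in x+tF(x,y),\qquad \zeta=y+tG(z)+h.$$

The equality says that $y=J_{tH}(\zeta-tG(z))$, so $h\in tH(y)$. Thus $I+tT$ is onto.

Now replace $H$ by the maximal monotone operator with graph $\{y_0\}\times\mathbb R^m$. The same argument gives $y=y_0$, so $I+tF(\cdot,y_0)$ is onto. Finally, the fixed point of the contraction $y\mapsto J_{tH}(\zeta-tG_1^k(y))$ solves $\zeta\in y+t(H+G_1^k)(y)$. □

One more assumption links the enlargements of the blocks to that of $T$. We keep its label from [8].

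**A5** For each pair $(\varepsilon^x,\varepsilon^y)=(\varepsilon_k^x,\varepsilon_k^y)$ used by the algorithm, and all $(x,y)$,

$$F^{\varepsilon^x}(x,y)\times[G(x,y)+H^{\varepsilon^y}(y)]\subset T^{\varepsilon^x+\varepsilon^y}(x,y).$$

For the pair $(0,0)$ this is automatic, by A2 and Lemma 2.2. Hence this formulation covers all four alternatives in [8, Theorem 2.2], where neither block, one block, or both blocks are enlarged.

**Theorem 2.3.** *Let $S\neq\emptyset$, and let* A1–A3 *and* A5 *hold. Suppose that the parameters used in Algorithm* 2.1 *satisfy*

$$0<\sigma_l\le\liminf_k\sigma_k\le\limsup_k\sigma_k\le\sigma_u<1,\qquad 0<c_l\le\liminf_k c_k\le\limsup_k c_k\le c_u, \tag{11}$$

$$0<\lambda_l\le\liminf_k\lambda_{\min}(M_k)\le\limsup_k\lambda_{\max}(M_k)\le\lambda_u, \tag{12}$$

$$M_k\preceq(1+\eta_k)M_{k+1},\qquad \eta_k\ge0,\qquad \sum_k\eta_k<\infty. \tag{13}$$

**(a)** *Suppose that*

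$$10\,c_u^2L^2\lambda_u^3<\sigma_l^2\lambda_l, \tag{14}$$

*and that, with $b_k=c_kL\|Q_k\|$, step* (8) *is computed to the accuracy*

$$\|e^k\|\le b_k\|\hat y^k-y^k\|,\qquad 2c_k\varepsilon_k^y\le\frac{b_k^2}{\lambda_{\min}(Q_k)}\|\hat y^k-y^k\|^2. \tag{15}$$

*Then the algorithm is well-defined. The exact solution of* (9) *satisfies* (3) *for all large $k$, and it does so at any other iteration once $c_k$ is small enough.*

**(b)** *Every sequence generated by the algorithm, whether or not* (14)–(15) *hold, either stops at a point of $S$ or converges to some $\bar z\in S$.*

**(c)** *Suppose that the sequence is infinite and that* (6) *holds. Then there are $k_0$ and $\nu\in(0,1)$ such that, with $N=M_{k_0}^{-1}$,*

$$\operatorname{dist}_N(z^{k+1},C)\le\nu\operatorname{dist}_N(z^k,C)\qquad\forall k\ge k_0, \tag{16}$$

*both for $C=S$ and for $C=\{\bar z\}$. The same is true with $N=I$ if, the other bounds being fixed, $\lambda_u$ is close enough to $\lambda_l$.*

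This contains all three assertions of [8, Theorem 2.2]. Condition (15) is the accuracy required in the proof given there, and (14) holds for small $c_u$. So (a) and (b) give the first assertion, on well-definedness and convergence. Decreasing $\lambda_u$ preserves (14), so the case $N=I$ of (c) gives the second, a linear rate for suitable parameters. For arbitrary bounds in (11), condition (14) can be met by multiplying $\lambda_l$ and $\lambda_u$ by a small common factor. Then (c) gives the third, a linear rate in the norm induced by $M_{k_0}^{-1}$, without the additional hypothesis $M_{k+1}\preceq(1+\eta_k)M_k$ made in [8].

**Proof.** *The iteration is well-defined.* Exact solutions of (8) and (9) exist, and an exact solution of (8) satisfies (15). Take any solution of (8) satisfying (15), and solve (9) exactly. By (8)–(10),

$$c_kM_k\hat v^k-p^k=\Big(0,\ e^k+c_kQ_k\big[G(\hat z^k)-G(z^k)+G_1^k(y^k)-G_1^k(\hat y^k)\big]\Big).$$

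This vector has norm at most $3b_k\|p^k\|$. Hence the left-hand side of (3) is at most

$$\frac{10\,b_k^2}{\lambda_{\min}(Q_k)}\|p^k\|^2\le\frac{10\,c_k^2L^2\lambda_{\max}(M_k)^3}{\lambda_{\min}(M_k)}\,\|p^k\|^2_{M_k^{-1}}.$$

The last coefficient is below $\sigma_k^2$ when $c_k$ is small and, by (14), for all large $k$. In both cases (3) holds.

Now consider any iteration at which (3) holds, exact or not. Assumption A5 gives (2). Expanding the square turns (3) into

$$2c_k\ell_k\ge(1-\sigma_k^2)\left(c_k^2\|\hat v^k\|_{M_k}^2+\|p^k\|_{M_k^{-1}}^2\right). \tag{17}$$

If $p^k=0$ or $\hat v^k=0$, then $\ell_k=-\varepsilon_k\le0$, and (17) forces $p^k=\hat v^k=0$ and $\varepsilon_k=0$. The method then stops, with $0\in T(z^k)$. Otherwise $\ell_k>0$ and the update (4) is defined. This proves (a) and the finite case of (b). From now on the sequence is infinite.

*The descent inequality.* Write $R_k=R(z^k)$, so that $R_k\in T(z^k-R_k)$. Testing (2) against this pair gives

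$$0\le\langle R_k-\hat v^k,\ p^k-R_k\rangle+\varepsilon_k=\langle R_k,\ \hat v^k+p^k\rangle-\|R_k\|^2-\ell_k.$$

Since $\ell_k\ge0$, the Cauchy–Schwarz inequality yields $\|R_k\|\le\|\hat v^k+p^k\|$, which is (7).

Put $\pi_k=\prod_{i\ge k}(1+\eta_i)$ and $W_k=\pi_kM_k^{-1}$. By (13), $\pi_k\downarrow1$ and $W_{k+1}\preceq W_k$. Ignoring finitely many iterations, we may assume that

$$c_k\ge\frac{c_l}{2},\qquad 1-\sigma_k^2\ge\frac{1-\sigma_u^2}{2},\qquad \frac1{4\lambda_u}I\preceq M_k^{-1}\preceq W_k\preceq\frac4{\lambda_l}I. \tag{18}$$

Apply the inequality $s^2+t^2\ge s(s+t)/2$ to the right-hand side of (17), and then use (18) and (7). This gives

$$\frac{\ell_k}{\|\hat v^k\|_{M_k}}\ge\frac{1-\sigma_k^2}{4}\left(c_k\|\hat v^k\|_{M_k}+\|p^k\|_{M_k^{-1}}\right)\ge\beta\|R_k\|, \tag{19}$$

where $\beta=\frac1{32}(1-\sigma_u^2)\min\{c_l\sqrt{\lambda_l},\,1/\sqrt{\lambda_u}\}$.

Let $z^*\in S$. Testing (2) against $0\in T(z^*)$ gives $\langle\hat v^k,z^k-z^*\rangle\ge\ell_k$. Hence, by (4),

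$$\begin{aligned}\|z^{k+1}-z^*\|^2_{M_k^{-1}}&=\|z^k-z^*\|^2_{M_k^{-1}}-2\tau_ka_k\langle\hat v^k,z^k-z^*\rangle+\tau_k^2a_k\ell_k\\&\le\|z^k-z^*\|^2_{M_k^{-1}}-\tau_k(2-\tau_k)\frac{\ell_k^2}{\|\hat v^k\|^2_{M_k}}.\end{aligned}$$

Multiply by $\pi_k\ge1$ and use (19). With $\gamma=(1-\theta^2)\beta^2$, we obtain

$$\|z^{k+1}-z^*\|^2_{W_k}\le\|z^k-z^*\|^2_{W_k}-\gamma\|R_k\|^2\qquad\forall z^*\in S. \tag{20}$$

*Convergence.* Since $W_{k+1}\preceq W_k$, inequality (20) shows that $\|z^k-z^*\|_{W_k}$ is nonincreasing and that $R_k\to0$. By (18), $\{z^k\}$ is bounded, so it has an accumulation point $\bar z$. Continuity of $R$ gives $R(\bar z)=0$, that is, $\bar z\in S$. The nonincreasing sequence $\|z^k-\bar z\|_{W_k}$ has a subsequence tending to zero, so $z^k\to\bar z$. This proves (b).

*Rate.* For large $k$ we have $\|R_k\|\le L_2$. Since $z^k-R_k\in T^{-1}(R_k)$, condition (6) provides $z^*\in S$ with $\|z^k-z^*\|\le(1+L_1)\|R_k\|$. For $j\ge k$ we have $\|z^j-z^*\|_{W_j}\le\|z^k-z^*\|_{W_k}$. Using (18) and letting $j\to\infty$, we get $\|\bar z-z^*\|\le4\sqrt{\lambda_u/\lambda_l}\,\|z^k-z^*\|$. Therefore

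$$\|z^k-\bar z\|_{W_k}\le K\|R_k\|,\qquad K=\frac{2(1+L_1)}{\sqrt{\lambda_l}}\left(1+4\sqrt{\lambda_u/\lambda_l}\right).$$

Both choices of $C$ contain $\bar z$, so $\operatorname{dist}_{W_k}(z^k,C)\le K\|R_k\|$. Taking the infimum over $z^*\in C$ in (20) now gives

$$\operatorname{dist}_{W_k}(z^{k+1},C)\le q\operatorname{dist}_{W_k}(z^k,C),\qquad q=\sqrt{1-\gamma/K^2}\in(0,1).$$

Consequently, if $k_0$ is large and $\mu_1N\preceq W_k\preceq\mu_2N$ for all $k\ge k_0$, with $\mu_1>0$, then (16) holds with $\nu=q\sqrt{\mu_2/\mu_1}$.

The matrices $W_k$ are nonincreasing, so by (18) they have a positive definite limit. As $\pi_k\to1$, the matrices $M_k^{-1}$ have the same limit. For $N=M_{k_0}^{-1}$ with $k_0$ large, the ratio $\mu_2/\mu_1$ can thus be taken arbitrarily close to $1$, and then $\nu<1$.

For $N=I$, by (12), the ratio can be taken arbitrarily close to $\lambda_u/\lambda_l$. Since $q$ depends continuously on $\lambda_u$ and is less than $1$ at $\lambda_u=\lambda_l$, we again get $\nu<1$ when $\lambda_u$ is close to $\lambda_l$. This proves (c). □

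## 3. Applications

The proofs of (b) and (c) use the algorithm only through (2)–(4). They do not involve the block structure, $\sigma_l$ or $c_u$. We record two consequences.

### 3.1. The Variable Metric Hybrid Proximal Point Method

Let $T$ be any maximal monotone operator on a Euclidean space, with $S\ne\emptyset$. Let an infinite sequence be generated by the method (2)–(4) of [11]. Suppose that (12) and (13) hold, that $\liminf_k c_k>0$, and that $\limsup_k\sigma_k<1$.

The same proof shows that the sequence converges to a solution and that, under (6), it satisfies (16) with $N=M_{k_0}^{-1}$ for some $k_0$. In that case the iterates converge Q-linearly in one fixed norm, and hence R-linearly in every norm.

### 3.2. Methods with a Prescribed Stepsize

In [8, Section 3], the splitting method for composite mappings [12] and the proximal alternating directions method [7] are written in the form

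$$z^{k+1}=z^k-c_kM_k\hat v^k,\qquad \|c_kM_k\hat v^k-p^k\|^2_{M_k^{-1}}+2c_k\varepsilon_k\le\sigma^2\|p^k\|^2_{M_k^{-1}}, \tag{21}$$

with (2), $c_k=1$ and $\sigma<1$. There the parameters are dictated by the method, so a rate that requires no tuning is convenient.

It is known that (21) is a case of (3)–(4) [11], and we include the short verification. The inequality in (21) implies (3). Suppose that $p^k\neq0$, and put $s=c_k\|\hat v^k\|_{M_k}$ and $t=\|p^k\|_{M_k^{-1}}$. Then (21) gives $|s-t|\le\sigma t$ and

$$\frac{s^2}{1+\sigma}\le\frac{s^2+(1-\sigma^2)t^2}{2}\le c_k\ell_k\le st\le\frac{s^2}{1-\sigma}.$$

Thus $\tau_k:=c_k/a_k=s^2/(c_k\ell_k)$ lies in $[1-\sigma,1+\sigma]$, and (4) holds for any $\theta\in(\sigma,1)$.

The conclusions of Section 3.1 therefore apply to both methods whenever the associated operator $T$ is maximal monotone and has a zero, and the associated metrics satisfy (12)–(13). The linear rate requires, in addition, only (6) for that operator.
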